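\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IRSS}{I_{\textnormal{RSS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf Model-Free Supervised Principal Component Regression for Functional Responses in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised principal component regression looks for a few linear combinations of high dimensional predictors that best explain a functional response. With a sparsity constraint this is a nonconvex generalized Rayleigh quotient problem. We give a polynomial-time estimator that approaches its global optimal value with no regression model, no low-rank or eigengap condition, no sparse population eigenvector, and no condition on the predictor correlations. The main step is a simultaneous oracle inequality: a single fitted regression predicts every linear functional of the response nearly as well as the best sparse regression tailored to that functional. Against coefficients of $\ell_1$ norm $B$, the excess risk is $(Br^{1/4}+r^{1/2})/\sqrt n$ up to logarithms, where $r$ is the effective rank of the response. One eigendecomposition then yields any number of supervised components. Under the bipartite planted clique conjecture, the term $Br^{1/4}/\sqrt n$ cannot be improved beyond logarithms in polynomial time, even in a Gaussian rank-one model. A variant gives nonlinear components from any bounded dictionary of features.
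\end{abstract}

\section{Introduction}\label{sec:intro}

In a functional imaging study, each participant contributes a curve, such as the signal recorded in a brain region during a task, together with hundreds of clinical and behavioral measurements. Investigators would like to condense these measurements into a few scores that account for the variation in the curves. The measurements are often strongly correlated. There is also little reason to expect the curves to depend on them linearly, or through only a few of them.

\citet{ZSK} proposed choosing the scores to minimize an expected integrated residual sum of squares. With a sparsity constraint, this criterion leads to a nonconvex generalized Rayleigh quotient problem. They replaced it by a convex regression problem, and justified the replacement in a linear model with a low-rank cross-covariance, separated eigenvalues and a bandable predictor covariance. They asked how to obtain supervised components under nonlinearity or misspecification, and how to treat other covariance classes.

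Related efficient methods also rely on a structured population. Suppose that the leading population directions are $s$-sparse and separated by an eigengap, that the predictor covariance is well conditioned, and that the response has dimension $d$. Ignoring logarithms, the convex initialization for sparse generalized eigenvectors in \citet{Tan} uses $n\gtrsim s^2$ observations. Group Lasso and semidefinite methods for reduced-rank regression and canonical correlation analysis use $n\gtrsim sd$ when the response loadings are dense \citep{GMZ,MMS,DT}. For sparse principal components of a general covariance, the recent method of \citet{KSTZ} assumes a sparse leading eigenvector and uses $n\gtrsim s^2$. The smaller order $s\sqrt d$ is familiar from thresholding row norms in spiked models, where there is no unknown design covariance \citep{JL,YMB}. These guarantees do not cover a best sparse direction that is not close to any population eigenvector.

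Our method draws on a different literature. It selects predictions that cancel the first-order change of a potential, as in approachability and defensive forecasting \citep{Blackwell,VTS,FRS}, and it uses matrix exponential weights \citep{TRW}. Splitting an excess loss into two residual correlations is a standard step in omniprediction \citep{GHKRW,OKK,HTY}. Squaring a sum and deleting the diagonal terms is an established way to gain a root of the dimension \citep{CQ,BM}. Our contribution to these ideas is to make the off-diagonal statistics of the residuals part of the potential. The resulting predictions have a closed form and are linear in the predictors. The algorithm never estimates the predictor covariance.

The paper makes three contributions. First, we construct one regression function that competes, simultaneously for all linear functionals of the response, with the best $\ell_1$-bounded regression for each. Second, we deduce that the optimal value of the sparse Rayleigh quotient problem can be approached in polynomial time, with at most the requested number of directions, under moment conditions alone. For directions of $\ell_1$ norm $O(\sqrt s)$, constant accuracy needs $n\gtrsim s\sqrt d+d$ up to logarithms. At $d=s$ this is $s^{3/2}$, compared with $s^2$ under the structural assumptions above. Third, we show by a reduction built from standard ingredients that the leading term of our bound is conditionally optimal among efficient methods. Two qualifications apply: our directions need not be sparse, and our error decays as $n^{-1/2}$, as is usual for $\ell_1$ oracle inequalities without design conditions.

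Section~\ref{sec:method} sets up the problem and describes the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists remaining questions. All proofs are in the Supplementary Materials at the end of the paper.

We write $H$ for a real separable Hilbert space, such as $L^2[0,1]$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. The operator $f\otimes g$ maps $v$ to $\ip gv f$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\rm F}$ the Hilbert--Schmidt norm, $\preceq$ the semidefinite order, and $(\cdot)_+$ the positive part. The constant $C$ may change between lines and depends only on the moment constant $\kappa$ of Section~\ref{sec:theory}.

\section{Motivation and Methodology}\label{sec:method}

\subsection{Supervised principal components without a model}

We observe $n$ independent copies of $(X,Y)\in\R^p\times H$. Define
\[
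\Sigma_x=E(XX^\T),\qquad (\Sigma_{xy})_{jk}=\ip{E(X_jY)}{E(X_kY)},\qquad \Gamma=E(Y\otimes Y).
\]
The expected integrated residual sum of squares of $F:\R^p\to H$ is $\IRSS(F)=E\|Y-F(X)\|^2$. For an estimated $F$, this and all other risks are evaluated on a new observation.

For $W=(w_1,\dots,w_K)\in\R^{p\times K}$, the best linear regression of $Y$ on the scores $W^\T X$ has $\IRSS=\tr\Gamma-V(W)$, where
\[
V(W)=\tr\{(W^\T\Sigma_xW)^{\dagger}W^\T\Sigma_{xy}W\}
\]
and $\dagger$ denotes the pseudoinverse. The sparse supervised principal component problem is
\begin{equation}\label{eq:rayleigh}
\max_W\ V(W)\quad\text{subject to}\quad W^\T\Sigma_xW=I_K,\quad \max_k\|w_k\|_1\le\tau .
\end{equation}
The sequential $\ell_1$-constrained directions of \citet{ZSK} are feasible for \eqref{eq:rayleigh}. The problem makes sense for any joint distribution with second moments. Our goal is to find $K$ directions whose value of $V$ is at least the optimum of \eqref{eq:rayleigh}, less a small error.

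\begin{remark}
The convex reformulation of \citet{ZSK} needs its low-rank assumption. It targets $\Sigma_x^{-1}$ times the leading eigenvectors of $\Sigma_{xy}$. Take $\Sigma_x=\operatorname{diag}(1,1/4)$ and $Y=2^{-1/2}X_1\phi_1+2X_2\phi_2$, with $\phi_1,\phi_2$ orthonormal. Then $\Sigma_{xy}=\operatorname{diag}(1/2,1/4)$. For $K=1$ the reformulation selects $X_1$, with $V=1/2$, although $X_2$ has $V=1$.
\end{remark}

\subsection{Reformulation as simultaneous regression}

Call a unit vector $v\in H$ a \emph{contrast}. For $F:\R^p\to H$ and $\beta\in\R^p$, put
\[
R_v(F)=E\ip{Y-F(X)}v^2,\qquad R_v(\beta)=E(\ip Yv-X^\T\beta)^2 .
\]
We seek one $F$ such that $R_v(F)$ exceeds $R_v(\beta)$ by little, for every $v$ and every $\beta$ of moderate $\ell_1$ norm. The variance of a contrast explained by such an $F$ is a quadratic form in $v$, so the best contrasts can be found by an eigendecomposition. An oracle inequality for $\IRSS$ alone would not suffice. A regression can have small total risk by explaining a little of many contrasts while having no good rank-one part.

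Suppose that predictions $f_i$ of $Y_i$ are made in sequence, for $i=1,\dots,N$, with residuals $\eps_i=Y_i-f_i$. Define
\begin{equation}\label{eq:state}
\begin{gathered}
Z_j=\sum_iX_{ij}\eps_i,\qquad Q=-\sum_i(f_i\otimes\eps_i+\eps_i\otimes f_i),\\
A_{jk}=\ip{Z_j}{Z_k}-\sum_iX_{ij}X_{ik}\|\eps_i\|^2 .
\end{gathered}
\end{equation}
For real numbers $y,f,g$,
\begin{equation}\label{eq:square}
(y-f)^2-(y-g)^2\le2(y-f)(g-f).
\end{equation}
The cumulative excess loss for the contrast $v$, relative to $\beta$, is therefore at most $2\|\sum_j\beta_jZ_j\|+\ip{Qv}v$.

Let $\|\Gamma\|\le1$ and $\tr\Gamma\le r$. Keeping each $\|Z_j\|$ at its noise level $\sqrt{Nr}$, as the group Lasso does, bounds the first term by a multiple of $\|\beta\|_1\sqrt{Nr}$. We use instead the identity
\begin{equation}\label{eq:gram}
\Big\|\sum_j\beta_jZ_j\Big\|^2=\beta^\T A\beta+\sum_i(X_i^\T\beta)^2\|\eps_i\|^2 .
\end{equation}
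If the residuals were independent noise, $A_{jk}$ would have order at most $N\sqrt r$. We choose the predictions so that the actual residuals have this property, whatever the dependence between $X$ and $Y$, while the largest eigenvalue of $Q$ also stays small.

\subsection{Estimation of the regression function}\label{sec:alg}

Given $r$ and $\kappa$ as in Section~\ref{sec:theory}, set
\begin{gather*}
\ell=12\log(np),\qquad L=3\kappa\sqrt\ell,\qquad \rho=7L^2\sqrt r,\qquad m=\lceil32\kappa^4\ell\rceil,\\
N=\Big\lfloor\frac n{2(m+1)}\Big\rfloor,\qquad a=\frac1{NL^2\rho},\qquad b=\frac1{\rho\sqrt N}.
\end{gather*}
There are $N$ rounds, each using $m+1$ new observations. At any time, $Z,A,Q$ denote the sums \eqref{eq:state} over the completed rounds. Let $\Phi=\exp(bQ)$, and define the potential
\[
\Psi=\sum_{j,k}\cosh(aA_{jk})+2N+\tr(\Phi-I).
\]
Call $(x,y)$ \emph{typical} for $F$ if $\|x\|_\infty\le L$, $\|F(x)\|\le\rho$ and $\|y-F(x)\|\le\rho$. Round $i$ has three steps.

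\textit{Step 1: candidate regressions.} For $\nu>0$ let $F^\nu(x)=(b\Phi+S+\nu I)^{-1}h(x)$, where
\[
h(x)=a\sum_{j,k}\sinh(aA_{jk})\,x_kZ_j,\qquad
S=4a^2L^2\sum_{j,k}\cosh(aA_{jk})\,Z_j\otimes Z_j+2b^2\rho^2\Phi .
\]

\textit{Step 2: choice of $\nu$.} Put $\nu_0=\Psi/(Nr)$. Take $m$ new observations. Let $\nu$ be the least element of $\{\nu_0,2\nu_0,4\nu_0,\dots\}$ such that $\|F^\nu(x)\|\le3L\sqrt r$ at all $m$ of their predictor vectors. Set $F_i=F^\nu$.

\textit{Step 3: update.} Take one more observation $(X_i,Y_i)$, and abort if it is not typical for $F_i$. Otherwise set $f_i=F_i(X_i)$ and update \eqref{eq:state}. Abort if the new potential exceeds $e^\ell/2$.

The estimate is the linear map $\widehat F=N^{-1}\sum_iF_i$, or zero after an abort. By induction, each $Z_j$ and the ranges of $Q$ and $F_i$ lie in the span of the responses already used in Step 3. Given the inner products of the observed curves, all computations thus involve matrices with at most $\max(n,p)$ rows and columns. Step 2 needs logarithmically many doublings, so the running time is polynomial in $n$ and $p$.

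\subsection{Estimation of supervised principal components}\label{sec:pc}

On the remaining $n'\ge n/2$ observations, form $\widehat\eps_i=Y_i-\widehat F(X_i)$ and
\[
\widehat D=\frac1{n'}\sum_i(Y_i\otimes Y_i-\widehat\eps_i\otimes\widehat\eps_i).
\]
Let $\widehat\phi_1,\widehat\phi_2,\dots$ be orthonormal eigenvectors for the positive eigenvalues of $\widehat D$, in decreasing order. Set $\widehat\phi_k=0$ once these are exhausted. The $k$th estimated component is $\widehat w_k^\T x=\ip{\widehat F(x)}{\widehat\phi_k}$. Write
\[
\widehat W_K=(\widehat w_1,\dots,\widehat w_K),\qquad
\widehat F_K(x)=\sum_{k\le K}\ip{\widehat F(x)}{\widehat\phi_k}\,\widehat\phi_k .
\]

\section{Theoretical Properties}\label{sec:theory}

We assume the following for some $\kappa\ge1$ and $r\ge1$.
\begin{itemize}
\item[(A1)] (Predictors) $EX_j^2\le1$ for all $j$, and $(E|u^\T X|^q)^{1/q}\le\kappa\sqrt q\,(u^\T\Sigma_xu)^{1/2}$ for all $u\in\R^p$ and $q\ge2$.
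\item[(A2)] (Response) $\|\Gamma\|\le1$, $\tr\Gamma\le r$, and $(E\|Y\|^q)^{1/q}\le\kappa\sqrt{qr}$ for all $q\ge2$.
\item[(A3)] (Sample size) $n\ge C_0\ell^5r$ and $n\ge2$, where $C_0$ is a large constant depending only on $\kappa$.
\end{itemize}
Conditions (A1) and (A2) concern only the two marginal distributions. After scaling, they hold with $\kappa=1$ for any centered Gaussian vector and any centered Gaussian process in $H$, with $r$ the effective rank of the process. The matrix $\Sigma_x$ may be singular. When (A3) fails, the zero estimate already satisfies the bounds below. Put
\[
\delta_n(B)=\ell^{5/2}\,\frac{Br^{1/4}+r^{1/2}}{\sqrt n}.
\]

\begin{theorem}[Simultaneous oracle inequality]\label{thm:main}
Under (A1)--(A3), with probability at least $1-1/n$,
\[
R_v(\widehat F)\le R_v(\beta)+C\delta_n(\|\beta\|_1)\qquad\text{for all contrasts $v$ and all $\beta\in\R^p$}.
\]
\end{theorem}

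The proof, in Sections~S2 and~S3, has two main parts. An exact cancellation shows that $\Psi$ grows slowly. A martingale argument then transfers the bounds on $A$ and $Q$ to the population, uniformly in $v$ and $\beta$. The next result shows that the rank constraint costs nothing further.

\begin{theorem}[Supervised principal component regression]\label{thm:rank}
Under (A1)--(A3), the following holds with probability at least $1-1/n$. For all $J\le K$, all orthonormal $\phi_1,\dots,\phi_J\in H$, and all $\beta_1,\dots,\beta_J\in\R^p$,
\[
\IRSS(\widehat F_K)\le E\Big\|Y-\sum_{k\le J}(X^\T\beta_k)\phi_k\Big\|^2+C\sum_{k\le J}\delta_n(\|\beta_k\|_1)+CK\delta_n(0).
\]
\end{theorem}

\begin{corollary}[The sparse Rayleigh quotient]\label{cor:rq}
On the event of Theorem~\ref{thm:rank}, for all $K$, all $\tau$, and every $W$ feasible for \eqref{eq:rayleigh},
\begin{equation}\label{eq:value}
V(\widehat W_K)\ge V(W)-CK\delta_n\{\tau V(W)^{1/2}\}.
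\end{equation}
Suppose in addition that the $K$ leading generalized eigenvectors $W^*$ of $(\Sigma_{xy},\Sigma_x)$ are feasible, and that the generalized eigenvalues satisfy $\lambda_K>\lambda_{K+1}$. Let $\Pi^*$ and $\widehat\Pi$ be the orthogonal projections, in the space of square-integrable random variables, onto the spans of $W^{*\T}X$ and $\widehat W_K^\T X$. Then
\[
\|\widehat\Pi-\Pi^*\|_{\rm F}^2\le\frac{CK\delta_n(\tau\sqrt K)}{\lambda_K-\lambda_{K+1}} .
\]
\end{corollary}

For fixed $K$, accuracy $\epsilon$ in \eqref{eq:value} thus needs $n\gtrsim(\tau^2\sqrt r+r)/\epsilon^2$, up to logarithms. An $s$-sparse direction of unit variance has $\|w\|_1^2\lesssim s$ if the covariance on its own support has eigenvalues bounded away from zero.

\begin{remark}
Let $X$ be centered, and let $Y\in\R^d$ be $\sqrt d$ times the indicator vector of $d$ equally likely classes or slices. Then (A2) holds with $r=d$, and $\Sigma_{xy}$ is the between-class covariance. Corollary~\ref{cor:rq} therefore also applies to the sparse Rayleigh quotients of discriminant analysis, normalized by the total covariance, and of sliced inverse regression.
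\end{remark}

The results so far allow a nonlinear relationship but produce linear scores. To compete with nonlinear scores, one can let the $X_j$ be arbitrary bounded transformations of the original covariates, such as splines or indicators of regions. Such dictionaries may violate (A1), and the next theorem does not need it.

\begin{theorem}[Nonlinear components]\label{thm:nonlinear}
Suppose that $\|X\|_\infty\le1$, $\|Y\|^2\le r$ and $\|\Gamma\|\le1$, and that (A3) holds. Set $\kappa=1$. Replace Step 2 by $F_i(x)=F^{\nu(x)}(x)$, where $\nu(x)$ is the least grid value with $\|F^{\nu}(x)\|\le2\sqrt r$. Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:rank} hold for the resulting, possibly nonlinear, $\widehat F$.
\end{theorem}

We finally consider optimality, under the bipartite planted clique conjecture of \citet{BB}. As usual, algorithms may use real arithmetic and Gaussian sampling.
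\begin{itemize}
\item[(H)] Let $p$ and $r$ be polynomially related, $s=o(\sqrt p)$ and $s'=o(\sqrt r)$. Consider testing a $p\times r$ matrix of independent fair bits against the same matrix with a uniformly chosen $s\times s'$ submatrix set to one. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large sizes.
\end{itemize}

\begin{theorem}[Computational lower bound]\label{thm:lower}
Assume (H), fix $c>0$, and let $p=n^3$. Let $r=r_n\in\mathbb N$ and $B=B_n\ge1$ be efficiently computable, with $n^c\le r\le n$ and $B^2\sqrt r\le n$. There are families $\mathcal P_n$ of jointly Gaussian laws satisfying (A1) and (A2) with $\kappa=1$ such that:
\begin{itemize}
\item[(i)] $\Sigma_x$ has condition number at most $2$, $\Sigma_{xy}$ has rank one, and the unit-variance maximizer $w^*$ of $V$ satisfies
\[
\|w^*\|_1V(w^*)^{1/2}\le B,\qquad V(w^*)\asymp\frac{Br^{1/4}}{\sqrt n\,\log^{3/2}n};
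\]
\item[(ii)] no randomized polynomial-time estimator attains $V(\widehat w)\ge V(w^*)/2$ with probability at least $2/3$ for every law in $\mathcal P_n$ and all large $n$.
\end{itemize}
\end{theorem}

In this range, for $K=1$ and $B\ge r^{1/4}$, the bound \eqref{eq:value} is therefore optimal among efficient methods up to logarithms. In particular, removing all structural assumptions costs only logarithmic factors in the worst-case rate.

\section{Discussion}\label{sec:disc}

We have shown that the optimal value of sparse supervised principal component regression can be approached efficiently without a model. The method fits all contrasts of the response at once and imposes the rank constraint afterwards.

Several questions remain. When $B<r^{1/4}$, the term $\sqrt{r/n}$ dominates our bound, and we do not know whether it can be replaced by $r/n$. Our directions compete with sparse ones but need not be sparse, and it would be useful to know how much sparsity can be retained. The procedure needs bounds on $r$, $\kappa$ and the scales of the variables. Its constants were chosen for a short proof, and we have not studied its numerical performance.

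\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Preliminaries}

We take $C_0$ large enough that $N\ge500\ell^2\rho^2$ and that $n$ exceeds any constant needed below. Note that $N\asymp n/\ell$, $\ell\le\rho$ and $r\le N$.

For a linear $F:\R^p\to H$, let $|F|=(E\|F(X)\|^2)^{1/2}$. Expand $\|F(X)\|^2$ in an orthonormal basis and apply Minkowski's inequality in $L^{q/2}$. With (A1), this gives
\begin{equation}\label{eq:mom}
(E\|F(X)\|^q)^{1/q}\le\kappa\sqrt q\,|F|,\qquad q\ge2.
\end{equation}
By Markov's inequality with $q=\ell$, each of the events $|X_j|>L$, $\|Y\|>L\sqrt r$ and $\|F(X)\|>L|F|$ has probability at most $e^{-\ell}$. Hence, if $|F|\le6L\sqrt r$,
\begin{equation}\label{eq:typ}
\Pr\{(X,Y)\text{ is not typical for }F\}\le(p+2)e^{-\ell}\le n^{-10},\qquad E\|Y-F(X)\|^4\le\rho^4 .
\end{equation}
The Paley--Zygmund inequality and \eqref{eq:mom} with $q=4$ give
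\begin{equation}\label{eq:pz}
\Pr\{\|F(X)\|\ge|F|/2\}\ge1/(32\kappa^4).
\end{equation}

We use the following standard inequalities.
\begin{itemize}
\item For symmetric matrices, $\tr e^{M+M'}\le\tr(e^Me^{M'})$ (Golden--Thompson). Also $e^M\preceq I+M+M^2$ if $\|M\|\le1$.
\item A sum of $k$ Hilbert-space martingale differences of norm at most $u$ has squared norm at most $2ku^2\ell$, except with probability $2e^{-\ell}$ \citep[Theorem 3.5]{Pinelis}.
\item For real martingale differences bounded by $u$, the probability that their sum exceeds $\sigma\sqrt{2\ell}+u\ell$ in absolute value while their conditional variances sum to at most $\sigma^2$ is at most $2e^{-\ell}$ \citep{Freedman}.
\end{itemize}
The next lemma is a dimension-free form of the argument of \citet{AW}; compare \citet{Oliveira}.

\begin{lemma}\label{lem:matrix}
Let $U_1,\dots,U_k$ be adapted positive semidefinite operators with $\tr U_i\le u$. Let $\bar U_i$ be the conditional mean of $U_i$ given the past, and let $0<\theta\le1/2$. With probability at least $1-4ke^{-\ell}$, for both signs,
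\[
\pm\sum_i(U_i-\bar U_i)\preceq\theta\sum_i\bar U_i+\frac{u\ell}\theta I .
\]
\end{lemma}

\begin{proof}
First let $H$ be finite dimensional. Fix a sign, and put $\Xi_i=(\theta/u)\{\pm(U_i-\bar U_i)-\theta\bar U_i\}$ and $\Xi=\sum_i\Xi_i$. Then $\|\Xi_i\|\le1$. Writing $E_i$ for the conditional mean,
\[
E_i\Xi_i^2=\frac{\theta^2}{u^2}\{E_iU_i^2-(1-\theta^2)\bar U_i^2\}\preceq\frac{\theta^2}u\bar U_i=-E_i\Xi_i .
\]
Thus $E_ie^{\Xi_i}\preceq I$, and repeated use of Golden--Thompson gives $E\tr(e^\Xi-I)\le0$. It follows that
\[
E\tr(e^\Xi-I-\Xi)\le-E\tr\Xi\le k .
\]
Since $e^x-1-x\ge0$, the probability that $\Xi$ has an eigenvalue above $\ell$ is at most $k/(e^\ell-1-\ell)\le2ke^{-\ell}$. This is the claim for the chosen sign.

For general $H$, apply the result to the compressions onto increasing finite-dimensional subspaces with dense union. The failure events increase to the failure event in $H$.
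\end{proof}

\subsection{Control of the potential}

Call the choice in Step 2 \emph{sound} if $|F_i|\le6L\sqrt r$ and either $\nu=\nu_0$ or $|F_i|^2\ge2r$.

\begin{lemma}\label{lem:sound}
Given the earlier rounds, the choice is sound with probability at least $1-(m+1)e^{-\ell}$.
\end{lemma}

\begin{proof}
Since $b\Phi+S\succeq0$, the norm $\|F^\nu(x)\|$ decreases to zero as $\nu$ grows, and $\|F^{\nu/2}(x)\|\le2\|F^\nu(x)\|$.

Suppose that $|F_i|>6L\sqrt r$. Then the test in Step 2 is passed at the largest grid value $\nu'$ with $|F^{\nu'}|>6L\sqrt r$. This value does not depend on the $m$ new observations. By \eqref{eq:pz}, the probability of passing there is at most $\{1-1/(32\kappa^4)\}^m\le e^{-\ell}$.

Suppose that $\nu>\nu_0$ and $|F_i|^2<2r$. Then $|F^{\nu/2}|<3\sqrt r$, and the test fails at $\nu/2$. It therefore also fails at the smallest grid value $\nu''$ with $|F^{\nu''}|<3\sqrt r$. This has probability at most $me^{-\ell}$.
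\end{proof}

The operator $Q$ has rank at most $N$, so
\begin{equation}\label{eq:psi}
\Psi\ge\sum_{j,k}\cosh(aA_{jk})+N+\tr(\Phi-I)_+ .
\end{equation}
As long as there has been no abort, $\Psi\le e^\ell/2$. Hence
\begin{equation}\label{eq:bounds}
|A_{jk}|\le\ell L^2\rho N,\qquad Q\preceq\ell\rho\sqrt N\,I,\qquad \|Z_j\|^2\le A_{jj}+NL^2\rho^2\le2NL^2\rho^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that a round is reached and that its observation $(x,y)$ is typical. Let $f=F^\nu(x)$ be the prediction and $\Psi'$ the updated potential. Then
\[
\Psi'-\Psi\le\ip{Sy}y+\nu(\|y\|^2-\|f\|^2).
\]
Moreover, $\tr(S\Gamma)\le8\Psi/N$ in every round that is reached.
\end{lemma}

\begin{proof}
Let $\eps=y-f$. The increment of $A_{jk}$ is $\Delta_{jk}=x_k\ip{Z_j}\eps+x_j\ip{Z_k}\eps$. By \eqref{eq:bounds}, $a|\Delta_{jk}|\le\rho\sqrt{8/N}\le1$. For $|d|\le1$ we have $\cosh(z+d)\le\cosh z+d\sinh z+d^2\cosh z$. Also $\Delta_{jk}^2\le2L^2(\ip{Z_j}\eps^2+\ip{Z_k}\eps^2)$. As $A$ is symmetric, the first part of $\Psi$ increases by at most
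\[
2\ip{h(x)}\eps+4a^2L^2\sum_{j,k}\cosh(aA_{jk})\ip{Z_j}\eps^2 .
\]

The increment of $Q$ is $\Delta=-(f\otimes\eps+\eps\otimes f)$. It satisfies $b\|\Delta\|\le1$ and $\Delta^2\preceq2\rho^2(f\otimes f+\eps\otimes\eps)$. Apply Golden--Thompson on the span of the responses seen so far, including $y$. The trace part of $\Psi$ then increases by at most
\[
b\tr(\Phi\Delta)+b^2\tr(\Phi\Delta^2)\le-2b\ip{\Phi f}\eps+2b^2\rho^2(\ip{\Phi f}f+\ip{\Phi\eps}\eps).
\]

The second-order terms in these two displays sum to at most
\[
\ip{S\eps}\eps+\ip{Sf}f=\ip{Sy}y-2\ip{Sf}\eps .
\]
By the definition of $F^\nu$, it follows that
\[
\Psi'-\Psi\le\ip{Sy}y+2\ip{h(x)-(b\Phi+S)f}\eps=\ip{Sy}y+2\nu\ip f\eps .
\]
The first claim follows from $2\ip f\eps\le\|y\|^2-\|f\|^2$.

For the second claim, \eqref{eq:bounds} and $\|\Gamma\|\le1$ give $4a^2L^2\ip{\Gamma Z_j}{Z_j}\le8/N$. Also $2b^2\rho^2=2/N$ and $\tr(\Phi\Gamma)\le r+\tr(\Phi-I)_+$. Now use $r\le N$ and \eqref{eq:psi}.
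\end{proof}

From here on, $E_i$ conditions on everything before $(X_i,Y_i)$, including Step 2 of round $i$. Let $G_i$ be the event that round $i$ is reached and the first $i$ choices are sound. Let $\chi_i$ be the indicator that $G_i$ holds and $(X_i,Y_i)$ is typical, with $\chi_0=1$. Terms multiplied by $\chi_i$ are read as zero when $\chi_i=0$. Let $\mathcal E$ be the event that there is no abort and all choices are sound.

\begin{lemma}\label{lem:abort}
$\Pr(\mathcal E^c)\le Cn^{-9}$.
\end{lemma}

\begin{proof}
Let $\Psi_i$ be the potential after round $i$, so that $\Psi_0=p^2+2N$. Work on $G_i$. If $\nu=\nu_0$, then
\[
\nu E_i\{\chi_i(\|Y_i\|^2-\|f_i\|^2)\}\le\nu_0r=\Psi_{i-1}/N .
\]
If $\nu>\nu_0$, then \eqref{eq:mom}, \eqref{eq:typ} and Cauchy--Schwarz give
\[
E_i(\chi_i\|f_i\|^2)\ge(1-4\kappa^2n^{-5})|F_i|^2\ge r,
\]
so the same expression is at most zero. By Lemma~\ref{lem:step}, $E_i(\chi_i\Psi_i)\le(1+9/N)\Psi_{i-1}$ on $G_i$.

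Since $G_i$ implies $\chi_{i-1}=1$, induction gives $E(\chi_i\Psi_i)\le e^9\Psi_0$. By Markov's inequality,
\[
\Pr(\chi_i=1,\ \Psi_i>e^\ell/2)\le2e^9(p^2+2N)e^{-\ell}.
\]
Add this bound to those of Lemma~\ref{lem:sound} and \eqref{eq:typ}, and sum over the $N$ rounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Now let $Z,A,Q$ be the final values. Their population counterparts are
\[
\bar Z_j=\sum_iE_i(\chi_iX_{ij}\eps_i),\qquad
\bar Q=-\sum_iE_i\{\chi_i(f_i\otimes\eps_i+\eps_i\otimes f_i)\}.
\]
We work on the intersection of $\mathcal E$ with the concentration events below. Their failure probabilities sum to at most $Cn^2p^2e^{-\ell}\le Cn^{-10}$.

\medskip\noindent\textit{Part 1: the operator $\bar Q$.}
Apply Lemma~\ref{lem:matrix} with $u=4\rho^2$ and $\theta=\rho\sqrt{\ell/N}$ to each of the sequences
\[
U_i=\chi_i(f_i\otimes f_i+\eps_i\otimes\eps_i),\qquad U_i'=\chi_iY_i\otimes Y_i .
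\]
Put $\bar U=\sum_iE_iU_i$ and $\bar U'=\sum_iE_iU_i'$. Then $\bar U'\preceq NI$, $\bar Q=\bar U-\bar U'$, and $Q=\sum_i(U_i-U_i')$ on $\mathcal E$. Hence
\[
\bar Q\preceq Q+\theta(\bar U+\bar U')+8\theta NI\preceq Q+\theta\bar Q+10\theta NI .
\]
By \eqref{eq:bounds} and $N\ge500\ell^2\rho^2$,
\begin{equation}\label{eq:Qbar}
\bar Q\preceq22\ell\rho\sqrt N\,I\preceq NI,\qquad\text{and so}\qquad\bar U\preceq2NI .
\end{equation}

\medskip\noindent\textit{Part 2: off-diagonal terms of $Z-\bar Z$.}
Let $d_{ij}=\chi_iX_{ij}\eps_i-E_i(\chi_iX_{ij}\eps_i)$ and $\Omega_{ij}=E_i(d_{ij}\otimes d_{ij})$. Then
\[
\|d_{ij}\|\le2L\rho,\qquad \sum_i\Omega_{ij}\preceq L^2\bar U\preceq2L^2NI .
\]
For an interval $\mathcal J\subseteq\{1,\dots,N\}$, let $d_{\mathcal Jj}=\sum_{i\in\mathcal J}d_{ij}$. Pinelis's inequality and a union bound give
\begin{equation}\label{eq:blocks}
\|d_{\mathcal Jj}\|^2\le8\ell L^2\rho^2|\mathcal J|\qquad\text{for all $\mathcal J$ and $j$}.
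\end{equation}

Let $M_{ij}=\sum_{i'<i}d_{i'j}$. We must bound $\sum_i\ip{\Omega_{ik}M_{ij}}{M_{ij}}$ using only the bound on $\sum_i\Omega_{ik}$, and we do so by the Rademacher--Menshov decomposition. Every initial segment of $\{1,\dots,N\}$ is a disjoint union of at most $\ell$ dyadic intervals. By Cauchy--Schwarz,
\[
M_{ij}\otimes M_{ij}\preceq\ell\sum_{\mathcal J\text{ dyadic}}d_{\mathcal Jj}\otimes d_{\mathcal Jj},
\]
where the sum is over all dyadic intervals in $\{1,\dots,N\}$ and so does not depend on $i$. These intervals have total length at most $\ell N$. Therefore, pathwise,
\[
\sum_i\ip{\Omega_{ik}M_{ij}}{M_{ij}}\le\ell\cdot2L^2N\sum_{\mathcal J\text{ dyadic}}\|d_{\mathcal Jj}\|^2\le16\ell^3L^4\rho^2N^2 .
\]

Apply Freedman's inequality to the martingale differences
\[
\ip{M_{ij}}{d_{ik}}\,\mathbf 1\{\|M_{ij}\|^2\le8\ell L^2\rho^2N\},\qquad i=1,\dots,N.
\]
They are bounded by $6L^2\rho^2\sqrt{\ell N}$, and the preceding inequality bounds the sum of their conditional variances. All the indicators equal one under \eqref{eq:blocks}. Since $\rho\le\sqrt N$, we obtain
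\begin{equation}\label{eq:off}
\max_{j,k}\Big|\sum_i\ip{M_{ij}}{d_{ik}}\Big|\le C\ell^2L^2\rho N .
\end{equation}

\medskip\noindent\textit{Part 3: the vectors $\bar Z_j$.}
The real martingale differences $\chi_iX_{ij}X_{ik}-E_i(\chi_iX_{ij}X_{ik})$ are bounded by $2L^2$. Pinelis's inequality, with a union bound over $j$ and $k$, gives for all $\beta$
\begin{equation}\label{eq:diag}
\sum_i\chi_i(X_i^\T\beta)^2\le N\beta^\T\Sigma_x\beta+L^2\sqrt{8\ell N}\,\|\beta\|_1^2 .
\end{equation}
On $\mathcal E$,
\[
\Big\|\sum_j\beta_j(Z_j-\bar Z_j)\Big\|^2=\sum_i\Big\|\sum_j\beta_jd_{ij}\Big\|^2+2\sum_{j,k}\beta_j\beta_k\sum_i\ip{M_{ij}}{d_{ik}},
\]
and $\|\sum_j\beta_jd_{ij}\|^2\le2\rho^2\{\chi_i(X_i^\T\beta)^2+\beta^\T\Sigma_x\beta\}$. We bound this expression by \eqref{eq:off} and \eqref{eq:diag}. We bound $\|\sum_j\beta_jZ_j\|^2$ by \eqref{eq:gram}, \eqref{eq:bounds} and \eqref{eq:diag}. As $\rho\sqrt{8\ell}\le\sqrt N$, the triangle inequality gives
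\begin{equation}\label{eq:Zbar}
\Big\|\sum_j\beta_j\bar Z_j\Big\|^2\le CN\big(\ell^2L^2\rho\,\|\beta\|_1^2+\rho^2\beta^\T\Sigma_x\beta\big)\qquad\text{for all }\beta .
\end{equation}

\medskip\noindent\textit{Part 4: conclusion.}
If $\beta^\T\Sigma_x\beta>4$, then $R_v(\beta)\ge1\ge R_v(0)$. It therefore suffices to treat $\beta^\T\Sigma_x\beta\le4$. Use \eqref{eq:square} on typical observations, and use \eqref{eq:typ} with Cauchy--Schwarz on the others. This gives
\[
R_v(F_i)-R_v(\beta)\le2E_i\big\{\chi_i\ip{\eps_i}v(X_i^\T\beta-\ip{f_i}v)\big\}+\rho^2n^{-5}.
\]
Average over $i$, and apply the convexity of $R_v$, \eqref{eq:Qbar} and \eqref{eq:Zbar}:
\begin{align*}
R_v(\widehat F)-R_v(\beta)&\le\frac2N\Big\|\sum_j\beta_j\bar Z_j\Big\|+\frac{\ip{\bar Qv}v}N+\frac{\rho^2}{n^5}\\
&\le C\,\frac{\ell L\sqrt\rho\,\|\beta\|_1+\ell\rho}{\sqrt N}\le C\delta_n(\|\beta\|_1).
\end{align*}
None of the events used depends on $v$ or $\beta$. The total failure probability is at most $Cn^{-9}\le1/n$. \qed

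\subsection{Proofs of Theorem \ref{thm:rank}, Corollary \ref{cor:rq} and Theorem \ref{thm:nonlinear}}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Condition on the data of Section~\ref{sec:alg}, within the event just constructed. Then $|\widehat F|\le6L\sqrt r$. Let $\Gamma'=E(\widehat\eps\otimes\widehat\eps)$ and $D=\Gamma-\Gamma'$. Theorem~\ref{thm:main} with $\beta=0$ and (A3) give $\|\Gamma'\|\le2$.

Apply Lemma~\ref{lem:matrix} with $u=\rho^2$ and $\theta=\rho\sqrt{\ell/n'}$ to the sequences $\widehat\eps_i\otimes\widehat\eps_i\mathbf 1\{\|\widehat\eps_i\|\le\rho\}$ and $Y_i\otimes Y_i\mathbf 1\{\|Y_i\|\le\rho\}$. By \eqref{eq:typ} for $\widehat F$ and for the zero map, no term is truncated except with probability $2n^{-9}$. Truncation changes each mean by at most $\rho^2n^{-5}$ in operator norm. Thus, except with probability $Cn^{-9}$,
\[
\|\widehat D-D\|\le C\rho\sqrt{\ell/n}\le C\delta_n(0).
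\]

We have $\IRSS(\widehat F_K)=\tr\Gamma-\sum_{k\le K}\ip{D\widehat\phi_k}{\widehat\phi_k}$. The nonzero $\widehat\phi_k$ with $k\le K$ maximize $\sum_k\ip{\widehat D\phi_k}{\phi_k}$ over orthonormal systems of size at most $K$. Therefore
\begin{align*}
\IRSS(\widehat F_K)&\le\tr\Gamma-\sum_{k\le J}\ip{D\phi_k}{\phi_k}+2K\|\widehat D-D\|\\
&=\tr\Gamma-\sum_{k\le J}\ip{\Gamma\phi_k}{\phi_k}+\sum_{k\le J}R_{\phi_k}(\widehat F)+2K\|\widehat D-D\| .
\end{align*}
Bound each $R_{\phi_k}(\widehat F)$ by Theorem~\ref{thm:main}. The result follows because
\[
\tr\Gamma-\sum_{k\le J}\ip{\Gamma\phi_k}{\phi_k}+\sum_{k\le J}R_{\phi_k}(\beta_k)=E\Big\|Y-\sum_{k\le J}(X^\T\beta_k)\phi_k\Big\|^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rq}]
For a feasible $W$, let $c_k=E\{(w_k^\T X)Y\}$. Then $\|c_k\|\le1$ and $V(W)=\sum_k\|c_k\|^2$. Let $\phi_1,\dots,\phi_J$ be an orthonormal basis of the span of the $c_k$, and put $\beta_l=\sum_k\ip{c_k}{\phi_l}w_k$. The predictor $\sum_l(X^\T\beta_l)\phi_l=\sum_k(w_k^\T X)c_k$ has risk $\tr\Gamma-V(W)$, and
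\[
\sum_l\|\beta_l\|_1\le\tau\sum_{k,l}|\ip{c_k}{\phi_l}|\le\tau K\,V(W)^{1/2}.
\]
Since $\IRSS(\widehat F_K)\ge\tr\Gamma-V(\widehat W_K)$, Theorem~\ref{thm:rank} gives \eqref{eq:value}.

For the second claim, let $\xi_1,\xi_2,\dots$ be the orthonormal generalized eigenvector scores, which span the same space as $X_1,\dots,X_p$. Put $\pi_k=E(\widehat\Pi\xi_k)^2$ and $\zeta=\sum_{k\le K}(1-\pi_k)$. Since $\sum_k\pi_k\le K$, we have $\sum_{k>K}\pi_k\le\zeta$. Hence
\[
V(W^*)-V(\widehat W_K)=\sum_{k\le K}\lambda_k(1-\pi_k)-\sum_{k>K}\lambda_k\pi_k\ge(\lambda_K-\lambda_{K+1})\zeta .
\]
Finally, $\|\widehat\Pi-\Pi^*\|_{\rm F}^2\le2\zeta$ and $V(W^*)\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Now $\|F_i(x)\|\le2\sqrt r$ for every $x$, so every observation is typical for $F_i$ and for $\widehat F$. If $\nu(x)>\nu_0$, then $\|F_i(x)\|\ge\|F^{\nu(x)/2}(x)\|/2>\sqrt r$. Thus in all cases
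\[
\nu(X_i)(\|Y_i\|^2-\|f_i\|^2)\le\nu_0r .
\]
Lemma~\ref{lem:step} is a pointwise statement and allows $\nu$ to depend on $x$. Declaring every choice sound, we again get $E_i(\chi_i\Psi_i)\le(1+9/N)\Psi_{i-1}$ on $G_i$, and Lemma~\ref{lem:abort} follows. In the rest of the proofs of Theorems~\ref{thm:main} and~\ref{thm:rank}, linearity and (A1) serve only to control atypical observations, and there are none.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textit{The family.} Put
\[
\mu=\frac1{\log n},\qquad s'=\Big\lfloor\frac{\sqrt r}{\log n}\Big\rfloor,\qquad s=\Big\lfloor\frac{2B\sqrt n}{\mu\sqrt{s'}}\Big\rfloor,\qquad\theta^2=\frac{\mu^2ss'}{9n}.
\]
For large $n$ we have $s\le n=o(\sqrt p)$, $\theta\le1$ and $\theta^2s\le4B^2/9$. Also $\theta^2\asymp Br^{1/4}/(\sqrt n\log^{3/2}n)$, so $n\theta^2/\sqrt r\to\infty$.

Let $w\in\R^p$ and $\phi\in\R^r$ be the indicator vectors of sets of sizes $s$ and $s'$, scaled to unit length. The family $\mathcal P_n$ consists of the laws
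\[
Y\sim N(0,I_r),\qquad X=2^{-1/2}\{\theta\ip\phi Yw+g\},\qquad g\sim N(0,I_p)\text{ independent of }Y .
\]
Here $\Sigma_x=(I+\theta^2ww^\T)/2$ and $\Sigma_{xy}=\theta^2ww^\T/2$. Thus $V(w^*)=\theta^2/(1+\theta^2)$, and $\|w^*\|_1V(w^*)^{1/2}=\theta\sqrt{2s}/(1+\theta^2)\le B$. This proves (i).

\medskip\noindent\textit{From bits to a Gaussian matrix.} We use the device of \citet{MW}. Let $\varphi$ be the standard normal density. Replace each one in the matrix of (H) by a draw from $N(\mu,1)$. Replace each zero by a draw, obtained by rejection sampling, from the density proportional to $\{2\varphi(z)-\varphi(z-\mu)\}_+$.

The expression in braces is negative only when $z>(\log2)\log n$. Hence a fair bit is mapped to within $n^{-\omega(1)}$ of $N(0,1)$ in total variation. Up to a total variation error $o(1)$, we obtain a $p\times r$ matrix $\mathbb G$ of independent unit-variance Gaussians. Its mean is zero under the null and $\mu\sqrt{ss'}\,w\phi^\T$ under the alternative.

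\medskip\noindent\textit{From the matrix to a sample.} Draw independent standard Gaussian matrices $\mathbb Y\in\R^{2n\times r}$ and $\mathbb G'\in\R^{2n\times p}$, and put $\mathbb A=\mathbb Y/(3\sqrt n)$. Since $r\le n$, we have $\|\mathbb A\|\le1$ with probability $1-o(1)$. On that event set
\[
\mathbb X=2^{-1/2}\{\mathbb A\mathbb G^\T+(I-\mathbb A\mathbb A^\T)^{1/2}\mathbb G'\}.
\]
Given $\mathbb Y$, the matrix in braces has independent unit-variance Gaussian entries. Its mean is zero under the null and $\theta\,\mathbb Y\phi w^\T$ under the alternative. Up to a total variation error $o(1)$, the rows of $(\mathbb X,\mathbb Y)$ are therefore $2n$ independent observations. Under the null, $X$ is independent of $Y$. Under the alternative, their law belongs to $\mathcal P_n$.

\medskip\noindent\textit{The test.} Suppose that an estimator as in (ii) exists, and compute $\widehat w$ from the first $n$ rows. Accept the null if $\widehat w=0$. Otherwise, on the last $n$ rows, put $\xi_i=\widehat w^\T X_i$ and
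\[
\mathcal T=\Big\|\sum_i\xi_iY_i\Big\|^2\Big/\sum_i\xi_i^2 .
\]
Reject the null if $\mathcal T>r+n\theta^2/8$. Under the null, $\mathcal T\sim\chi^2_r$, so the rejection probability tends to zero.

Under the alternative, with probability at least $2/3$ we have $V(\widehat w)\ge\theta^2/4$. Condition on such a $\widehat w$, and rescale $\xi_i$ to unit variance, which does not change $\mathcal T$. Then $Y_i=\xi_i\gamma+\eta_i$, where $\|\gamma\|^2=V(\widehat w)$ and $\eta_i\sim N(0,I-\gamma\gamma^\T)$ is independent of $\xi_i$. Splitting $\mathcal T$ along $\gamma$ and its orthogonal complement gives
\[
\mathcal T=\chi^2_{r-1}+\Big\{\|\gamma\|\Big(\sum_i\xi_i^2\Big)^{1/2}+O_P(1)\Big\}^2\ge r+\{1-o_P(1)\}\frac{n\theta^2}4 .
\]
The two error probabilities thus sum to at most $1/3+o(1)$, contradicting (H). \qed

\end{document}
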